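# What an Aborted Run Reveals: Optimal Abort Counts in Multi-Stage Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many runs a no-regret learner must abort in multi-stage Bayesian optimisation with unknown stopping constraints. The answer depends on what an abort reveals. Consider a stage with $d$ inputs and $m$ constraints in a Matérn-$\nu$ ball, with non-integer $\nu>2$, and an optimal policy with feasibility margin $\xi$. The stage costs $\Theta(\xi^{-d/\nu})$ aborts if the constraint values are measured. It costs $\Theta(\xi^{-d/2})$ if one violated constraint is named, and $\Theta(\xi^{-(d+\min\{m-1,d\})/2})$ if the run simply stops. We also obtain the exact orders for non-integer $\nu<2$. Without measurements, smoothness beyond two derivatives therefore has no effect on the order. Without names, the number of constraints enters the exponent. The upper bounds hold on every trajectory and do not grow with the episode budget.

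## 1 Introduction

In multi-step synthesis and manufacturing, each stage passes its output to the next, and a failed check ends the run. Anonymous (2026) formalised this as multi-stage Bayesian optimisation (MSBO) under stopping constraints. Their algorithm FI-O-VI, run with a constant threshold $\xi$, aborts $O(M\gamma_T/\xi^2)$ of $T$ runs. Here $M$ is the number of constraints and $\gamma_T$ is the maximal information gain.

That guarantee leaves two gaps. It grows with $T$ and has no accompanying lower bound. It also requires the exact value of every constraint on a run that has just failed. A cracked part or a lost droplet often provides no such number. The droplet reactor of Volk et al. (2023), one of the motivating applications, records a binary viability label. For this kind of feedback, the available analysis excludes a ball around each failure (Iwazaki et al., 2023), which gives order $\xi^{-d}$ failures for Lipschitz constraints. We ask: **how many runs must be lost, and how does that number depend on what a lost run reveals?**

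We answer this for three kinds of report. Put $\nu_1=\min\{\nu,1\}$, $\nu_2=\min\{\nu,2\}$ and $k=\min\{m-1,d\}$. A stage contributes $\Theta(\xi^{-e})$ aborts, with $e$ as in Table 1.

**Table 1: Optimal exponents.** The example uses the dimensions of the droplet benchmark of Anonymous (2026), whose check combines three margins.

| Report | An abort reveals | Exponent $e$ | $d=5,\ m=3,\ \nu=5/2$ |
|---|---|---|---|
| Measured | all constraint values | $d/\nu$ | $2$ |
| Named | one violated index | $d/\nu_2$ | $5/2$ |
| Silent | nothing further | $k/\nu_1+(d-k)/\nu_2$ | $7/2$ |

The first row is the familiar interpolation rate and follows from standard methods. The other two rows are our main results. Appendix A discusses earlier work.

**Contributions**

- We introduce *anchored value iteration* (AVI, Section 3). It confines optimism to inputs that are certain to be at worst slightly infeasible, where an abort acts as an approximate measurement.
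- We prove that AVI attains every rate in Table 1 on every trajectory, with no logarithmic factor and with sublinear regret (Theorem 1).
- We prove matching lower bounds for all learners, including randomised learners that see exact constraint values whenever a stage is passed (Theorem 2).

## 2 Problem Setting, Regularity and Feasibility Assumptions

### 2.1 Problem Setting

We use the pre-transition model of Anonymous (2026), in its version with outputs projected onto a bounded region. Let $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$, with $d_s,d_a\ge1$ and $D=d_s+d_a$. Each of $T$ episodes starts from a fixed state $s_0$.

At stage $h\in\{0,\dots,H-1\}$ the learner sees $s_h$ and chooses $a_h$. We call $z=(s_h,a_h)$ a *trial*. Trials lie in $\mathcal Z_0=\{s_0\}\times\mathcal A$ at the first stage and in $\mathcal Z_h=\mathcal S\times\mathcal A$ afterwards. These cubes have dimensions $d_0=d_a$ and $d_h=D$.

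Stage $h$ has $m_h\ge1$ constraints, with margin $G_h=\min_{j\le m_h}g_{h,j}$. If $G_h(z)<0$, the episode aborts with reward zero. Otherwise the trial *passes*. The learner then observes $f_h(z)+\epsilon_h$, with independent noise $\epsilon_h\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The next state is the projection $\Pi$ of this output onto $\mathcal S$. A completed episode earns $\mathcal J(s_H)\in[0,1]$, where $\mathcal J$ is known.

On an abort the learner knows the stage and receives one of three reports.

- **Measured:** all values $g_{h,j}(z)$.
- **Named:** an arbitrarily chosen index $j$ with $g_{h,j}(z)<0$.
- **Silent:** nothing.

Our upper bounds use no constraint values from passed trials, and our lower bounds allow them. The results therefore hold under either convention.

Let $A_T$ be the number of aborted episodes, $r^t$ the reward of episode $t$, and $v^\star$ the optimal expected reward. The regret is $R_T=\sum_{t\le T}(v^\star-r^t)$.

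### 2.2 Regularity and Feasibility Assumptions

**Regularity Assumptions.** Let $\kappa$ be a normalised Matérn kernel on $\mathbb R^D$ with non-integer smoothness $\nu>0$. This includes the usual choices $1/2$, $3/2$ and $5/2$. Each constraint and each coordinate of each transition has RKHS norm at most $B$.

Write $|\cdot|$ for the sup norm on inputs. By Sobolev embedding there is $L\ge B$ such that $\|u\|_\kappa\le B$ implies
$$|u(z)-u(z')|\le L|z-z'|^{\nu_1}.\tag{1}$$
If $\nu>1$, it also implies
$$\|\nabla u(z)\|_1\le L,\qquad \|\nabla u(z)-\nabla u(z')\|_1\le L|z-z'|^{\nu_2-1}.\tag{2}$$

**Feasibility Assumptions.** We keep the two assumptions of Anonymous (2026), with known constants $0<\xi\le\xi_{\rm reach}$.

**Assumption 1 (No dead ends).** *At each stage, every state of that stage has an action with $G_h\ge\xi_{\rm reach}$.*

**Assumption 2 (Interior optimum).** *Some optimal policy satisfies $G_h(s_h,a_h)\ge\xi$ almost surely at every stage.*

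Let $\mathcal P(\xi)$ be the class of problems satisfying all these conditions.

**Definition 1 (Abort complexity).** *$A^\star(\xi)$ is the infimum of the numbers $A$ for which there are learners, one for each $T$, with $\sup_{\mathcal P(\xi)}\mathbb E A_T\le A$ for all $T$ and $\sup_{\mathcal P(\xi)}\mathbb E R_T=o(T)$.*

Constants $c,C$ may depend on $\kappa$, $B$, $\xi_{\rm reach}$, the dimensions and $\bar m=\max_hm_h$. Constants $c',C'$ may also depend on $H$ and $\sigma$. None depends on $\xi$ or $T$.

## 3 Methodology

We describe the construction for one stage and drop its index. Thus $d=d_h$, $m=m_h$ and $k=\min\{m-1,d\}$. Gradients are taken in the free coordinates of $\mathcal Z=\mathcal Z_h$.

### 3.1 Plausible and Anchored Boxes

Set
$$K=14(D+1)(\bar m+1)^{D\bar m},\qquad \eta=\xi/K,\qquad w=1/\lceil(L/\eta)^{1/\nu_2}\rceil .$$
Let $N\ge1$ be the smallest power of two for which $\delta:=w/N\le(\eta/L)^{1/\nu_1}$. Then $w\asymp\xi^{1/\nu_2}$ and $\delta\asymp\xi^{1/\nu_1}$.

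Tile $\mathcal Z$ by closed *cells* of side $w$, and tile each cell by closed *boxes* of side $\delta$. By Eqs. 1 and 2, every $u$ with $\|u\|_\kappa\le B$ has two properties.

- **(P1)** It varies by at most $\eta$ on a box.
- **(P2)** If $\nu>1$, then on a cell it is within $\eta$ of its first-order Taylor polynomial at any point of that cell.

The *version space* $\mathcal V$ consists of all tuples $g'=(g'_1,\dots,g'_m)$ with $\|g'_j\|_\kappa\le B$ that are consistent with the passes, aborts and reports seen at this stage. It contains the true constraints and shrinks over time. Write $G'=\min_jg'_j$.

**Definition 2.** *A box is*

- *plausible if some $g'\in\mathcal V$ has $G'\ge\xi/2$ on it;*
- *anchored if every $g'\in\mathcal V$ has $G'\ge-5\eta$ on it;*
- *a fallback if some $g'\in\mathcal V$ has $G'\ge\xi_{\rm reach}/2$ on it.*

*A box is admissible if it is a fallback, or is both plausible and anchored. If reports are measured or $\nu<1$, anchoring is waived.*

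An abort at $z$ ordinarily gives only the inequality $G'(z)<0$. In an anchored box it gives $-5\eta\le G'(z)<0$.

### 3.2 Seeding

Anchored regions spread outwards from passed trials, so each useful feasible region needs a first pass. A box is *tried* if it contains an earlier trial. We mark some untried boxes as *pending*. If reports are measured or $\nu<1$, no box is ever pending.

**Silent Reports.** An untried box is pending if it meets a $k$-dimensional face of some cell, or if it is plausible and anchored.

**Named Reports.** Colour a trial $0$ if it passes and $j$ if it aborts with name $j$. Call a cell *resolved* if all its plausible boxes are anchored. A resolved cell stays resolved.

Seeding proceeds in rounds $R=1,2,4,\dots,N$. The first round treats every cell. Each later round treats the cells that were unresolved at the end of the previous round.

To treat a cell, divide it into $R^d$ equal subcubes and run the query procedure of Lemma 7 on their index grid. A query is answered by the colour of the first trial in one designated box of the subcube. While that box is untried, it is pending and the procedure waits.

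### 3.3 Overall Algorithm

For each stage, fit a Gaussian process to the observed transitions with regulariser $\lambda=T^{D/(2\nu+2D)}$. Denote its mean by $\mu_{h,t}$ and its standard deviation by $\sigma^f_{h,t}$. Let $\gamma_T$ be the supremum of $\frac12\log\det(I+\mathbf K/\lambda)$ over Gram matrices $\mathbf K$ of $T$ points in $\mathcal S\times\mathcal A$. Define
$$\beta=B+\sigma\sqrt{2\big(\gamma_T+\log(THd_s)\big)/\lambda},\qquad b_{h,t}=\sqrt{d_s}\,\beta\,\sigma^f_{h,t}/\sigma .$$

Before episode $t$, AVI updates the admissible and pending boxes. Starting from $V_{H,t}=\mathcal J$, it computes
$$Q_{h,t}(z)=\min\Big\{1,\ b_{h,t}(z)+\mathbb E_\epsilon V_{h+1,t}\big(\Pi(\mu_{h,t}(z)+\epsilon)\big)\Big\},\qquad V_{h,t}(s)=\max_aQ_{h,t}(s,a).\tag{3}$$
The maximum is over actions for which $(s,a)$ lies in an admissible box. This set is compact. It is non-empty because Assumption 1 and (P1) provide a fallback at every state.

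During the episode, AVI makes a trial in a pending box whenever the current state permits one. Otherwise it plays a maximiser in Eq. 3.

## 4 Theoretical Analysis

Let $e_h$ be the exponent in Table 1 for the given report type, with $d=d_h$ and $m=m_h$.

### 4.1 Abort Count and Regret of AVI

**Theorem 1 (Upper bound).** *For each report type, each problem in $\mathcal P(\xi)$ and each $T\ge2$, AVI satisfies*
$$A_T\le C\sum_{h=0}^{H-1}\xi^{-e_h}\quad\text{on every trajectory},$$
*and*
$$\mathbb E R_T\le C'\Big(T^{\frac{\nu+2D}{2\nu+2D}}+\xi^{-(D+d_s)/\nu_1}\Big).$$

The proof, in Appendices C.1 to C.3, separates finding a feasible region from learning its shape.

For the first task, note that the constraints are almost affine on a cell. The minimum of $m$ affine functions attains its maximum over a cube on a $k$-dimensional face. Silent seeding therefore needs only $O(N^k)$ trials per cell. Names permit a search by bisection, which costs $O(1)$ trials per cell on average.

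For the second task, each anchored abort locates an approximate zero of a constraint. A volume argument limits the number of such aborts, and Ramsey's theorem handles the ignorance of which constraint failed. No logarithmic factor remains, because few cells can contain a steep zero crossing.

Assumption 2 is used only to identify $v^\star$. Without it, the same bounds hold with regret measured against the best policy of margin $\xi$.

### 4.2 Matching Lower Bound

**Theorem 2 (Lower bound).** *Suppose $\xi_{\rm reach}/B$ is at most a small constant depending on $\kappa$ and the dimensions, and $\xi$ is sufficiently small. Fix a report type and a budget $T$. Every learner satisfying*
$$\sup_{\mathcal P(\xi)}\mathbb E A_T<c\sum_{h=0}^{H-1}\xi^{-e_h}$$
*has*
$$\sup_{\mathcal P(\xi)}\mathbb E R_T\ge c'\xi^{(\nu+d_s)/\nu_1}\,T-\sqrt T .$$
*Consequently, for each of the three report types,*
$$A^\star(\xi)=\Theta\Big(\sum_{h=0}^{H-1}\xi^{-e_h}\Big).$$

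The proof, in Appendix C.4, hides a feasible island in an infeasible region. A paraboloid of height $\xi$ is positive only within distance of order $\sqrt\xi$, however smooth the function class is. With $m$ constraints, the island can also be squeezed to width of order $\xi$ in $k$ directions.

**Comparison of the Reports.** For $\nu<2$, naming a violated constraint is as useful as measuring all constraints exactly. In particular, one bit suffices when each stage has a single constraint. For $\nu>2$, each further constraint sharing a silent check multiplies the cost of its stage by $\xi^{-1/2}$, until the cost reaches the exclusion-ball rate $\xi^{-d}$ at $m=d+1$. Constraints checked at different stages contribute only additively, because the learner sees where the run stopped.

## 5 Conclusion

The number of aborts needed for no-regret MSBO does not depend on the budget. Its order in the margin is determined by the dimension, the smoothness, the number of constraints sharing a check, and the report that the check produces. Table 1 thus quantifies the benefit of diagnosing or measuring failed runs.

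**Limitations and Future Work.** The constants grow quickly with $d$ and $m$. The regret bound uses process noise to reach pending boxes, so $C'$ deteriorates as $\sigma\to0$, and we do not claim that its rate in $T$ is optimal. Planning and the tests in Definition 2 are assumed exact; under silent reports with $m\ge2$, the version space is non-convex. The lower bound uses compactly supported functions and does not cover analytic kernels.

## A Related Work

**Multi-Stage Bayesian Optimisation.** Kusakawa et al. (2022) and Li & Scarlett (2024) analyse cascades without stopping constraints. Our model, the feasibility assumptions and the total-variation bonus come from Anonymous (2026). The growing regulariser, which keeps regret sublinear for every $\nu$, is due to Whitehouse et al. (2023).

**Optimisation with Failures.** Failed evaluations without measurements are often called crash constraints. They are treated by Bachoc et al. (2020), Marco et al. (2021) and Menn et al. (2026), and surveyed by Stenger et al. (2026). The closest failure bound is that of Iwazaki et al. (2023), who assume a feasible ball around the optimum and count failures by packing. Their analysis needs no smooth constraint function and cannot benefit from one. We know of no earlier matching bounds for named or silent reports with smooth constraints, even for a single stage.

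**Techniques.** Plausibility is the optimistic feasibility rule of Xu et al. (2023). Growing a region from earlier successes recalls SafeOpt (Sui et al., 2015), which needs constraint values, and the cautious search of Kleinberg & Leighton (2003). The chains in Appendix C.1 are a variant of eluder sequences (Russo & Van Roy, 2013). We bound them using the exchange argument behind barycentric spanners (Awerbuch & Kleinberg, 2008). Lemma 7 adapts the slicing idea of Goldberg & Marmolejo-Cossío (2018) to colourings that need not come from a convex partition. The measured case combines the bumps of Bull (2011) with a determinant argument in the style of DeVore et al. (2013).

## B Preliminaries

**Matérn Spaces.** The RKHS of $\kappa$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm (Wendland, 2005, Chapter 10). It embeds in the Hölder space $C^\nu$, and multiplication by a fixed smooth compactly supported function is bounded on it. For such a function $\psi$ and $0<r\le1$, scaling gives $\|\psi(\cdot/r)\|_\kappa\le C_\psi r^{-\nu}$.

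**Lemma 1.** *The ordered eigenvalues of the Gram matrix of any $n$ points of $\mathcal Z$ satisfy $\theta_i\le Cn\,i^{-1-2\nu/d}$. The same holds on $\mathcal S\times\mathcal A$ with $d=D$.*

*Proof.* Approximate each function in the unit ball by its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the nearest point of a regular grid. The Taylor coefficients are bounded linear functionals. Hence, for each $p\ge0$, all representers $\kappa(z,\cdot)$ lie within $C(p+1)^{-\nu/d}$ of a common subspace of dimension at most $p$. This gives $\sum_{l>p}\theta_l\le Cn(p+1)^{-2\nu/d}$. For $p=\lfloor i/2\rfloor$, the left side is at least $i\theta_i/2$. ∎

**Transition Confidence.** For a function $f$ of norm at most $B$ observed with $\mathcal N(0,\sigma^2)$ noise, the following holds with probability at least $1-\alpha$, simultaneously for all $n$ and $z$ (Abbasi-Yadkori, 2012; Whitehouse et al., 2023):
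$$|f(z)-\mu_n(z)|\le\Big(B+\sigma\sqrt{\big(\log\det(I+\mathbf K_n/\lambda)+2\log(1/\alpha)\big)/\lambda}\Big)\,\sigma^f_n(z).\tag{4}$$

**Ramsey's Theorem.** Let $m\ge2$. If the pairs from a set of at least $m^{mp}$ elements are given $m$ colours, then some $p$ elements have all their pairs in one colour.

## C Proofs

In Appendices C.1 and C.2 we fix a stage and assume $\nu>1$.

### C.1 Aborts in Anchored Boxes

For $\|u\|_\kappa\le B$, define the *slope* of $u$ at $y$ as $\rho(u,y)=w\|\nabla u(y)\|_1/\eta$. Since $L\delta\le\eta$ and $Lw^2\le Lw^{\nu_2}\le\eta$,
$$\rho(u,y)\le\min\{N,1/w\}.\tag{5}$$

A *chain* is a sequence $(z_i,u_i)_{i\le n}$ with $z_i\in\mathcal Z$, $\|u_i\|_\kappa\le B$, and
$$u_i(z_i)\ge\xi/2,\qquad |u_i(z_{i'})|\le5\eta\quad\text{for all }i'<i.$$
Its slopes are the numbers $\rho(u_i,z_i)$. Every subsequence of a chain is a chain.

**Lemma 2.** *Let $R\ge1$. A chain that lies in one cell and has all slopes at most $R$ has length*
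$$n\le1+\frac{\log(2dR)}{m\log(m+1)}.$$

*Proof.* Let $Y_i$ consist of $z_1,\dots,z_i$ and the $d$ points obtained by adding $w/R$ to one coordinate of $z_1$. Let $v_i$ be the largest volume of a simplex with vertices in $Y_i$. Then $v_1=(w/R)^d/d!$ and $v_n\le(2w)^d$.

For $i\ge2$, let $\ell_i$ be the first-order Taylor polynomial of $u_i$ at $z_i$. By (P2), $|\ell_i|\le6\eta$ at $z_1,\dots,z_{i-1}$. The slope bound then gives $|\ell_i|\le7\eta$ on $Y_{i-1}$.

Let $\alpha_0,\dots,\alpha_d$ be the barycentric coordinates of $z_i$ with respect to a simplex attaining $v_{i-1}$. Since $\ell_i$ is affine,
$$K\eta/2\le\ell_i(z_i)\le7\eta(d+1)\max_l|\alpha_l| .$$
So some $|\alpha_l|$ is at least $(m+1)^{dm}$. Replacing vertex $l$ by $z_i$ multiplies the volume by $|\alpha_l|$. Hence $(m+1)^{dm(n-1)}\le v_n/v_1\le(2dR)^d$. ∎

For $R\ge2d$, put $r=\lfloor R/(2d)\rfloor$. Cut each axis into runs of $r$ cells, with the last run possibly shorter. Products of runs are *$R$-blocks*. A *row* is a maximal axis-parallel line of cells within a block. If $R\le1/w$, the number of rows is at most
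$$d\,w^{-(d-1)}\lceil1/(rw)\rceil\le Cw^{-d}/R.\tag{6}$$

**Lemma 3.** *Let $t_0=3d+9$ and $R\ge2d$. Suppose $\|u\|_\kappa\le B$ and $\rho(u,y)\ge R$ at some point $y$ of an $R$-block. Then there is a signed axis direction $\mathbf e$ with the following property. If $x,x'$ lie in one row of the block parallel to $\mathbf e$, and the cell of $x'$ is at least $t_0$ cells ahead of that of $x$, then $u(x')-u(x)>10\eta$.*

*Proof.* Choose $\mathbf e$ to maximise $p=\partial_{\mathbf e}u(y)$. Then $p\ge R\eta/(dw)\ge2r\eta/w$. By Eq. 2, throughout the block,
$$\|\nabla u-\nabla u(y)\|_1\le L(rw)^{\nu_2-1}\le r\eta/w\le p/2 .$$
Thus $\partial_{\mathbf e}u\ge p/2$ on the block, and the other partial derivatives have magnitude at most $3p/2$.

The vector $x'-x$ has component at least $(t_0-1)w$ along $\mathbf e$. Its other components have magnitude at most $w$. Therefore
$$u(x')-u(x)\ge\tfrac12pw\big(t_0-1-3(d-1)\big)\ge11\eta.\qquad∎$$

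**Lemma 4.** *Every chain in $\mathcal Z$ has length at most $Cw^{-d}$.*

*Proof.* Assign each $z_i$ to one cell containing it. Let $E_R$ be the number of cells that are assigned a point of slope at least $R$. We claim that $E_R\le Cw^{-d}/R$. This is trivial for $R<2d$, and $E_R=0$ for $R>1/w$ by Eq. 5.

For the remaining $R$, consider an $R$-block containing such a cell. Let $z_i$ be the last point of slope at least $R$ assigned to this block, and apply Lemma 3 to $u_i$. At all earlier points, $|u_i|\le5\eta$. So these points occupy at most $t_0$ cells in each row parallel to $\mathbf e$. Add the cell of $z_i$ and sum over blocks. Eq. 6 proves the claim.

Now group the cells by the smallest power of two $R\ge1$ that bounds all their slopes. For $R\ge2$, the group has at most $E_{R/2}$ cells. Lemma 2 gives
$$n\le Cw^{-d}\sum_{R=1,2,4,\dots}\frac{\log(2R)}R\le Cw^{-d}.\qquad∎$$

**Lemma 5.** *Count the aborts that occur in boxes that are plausible and anchored at the time of the trial. There are at most $Cw^{-d}$ under named reports and at most $CN^kw^{-d}$ under silent reports.*

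*Proof.* List these aborts in order as $z_1,z_2,\dots$. Let $g^i\in\mathcal V$ witness plausibility at the time of $z_i$, so that $g^i_j(z_i)\ge\xi/2$ for all $j$.

Let $i'<i$. The tuple $g^i$ is consistent with the abort at $z_{i'}$. It also belongs to the earlier version space, for which the box of $z_{i'}$ was anchored. Hence
$$-5\eta\le\min_jg^i_j(z_{i'})<0.\tag{7}$$

*Named reports.* If $z_{i'}$ was named $j$, then $g^i_j(z_{i'})\in[-5\eta,0)$. So the aborts named $j$ form a chain with $u_i=g^i_j$. Apply Lemma 4 to each $j$. The same argument covers silent reports with $m=1$.

*Silent reports with $m\ge2$.* Consider the aborts in one cell. Colour each pair $i'<i$ by an index attaining the minimum in Eq. 7. A set whose pairs all have colour $j$ forms a chain with $u_i=g^i_j$. By Eq. 5 and Lemma 2, its size is less than
$$p=\Big\lfloor2+\frac{\log(2dN)}{m\log(m+1)}\Big\rfloor .$$
By Ramsey's theorem, the cell contains fewer than $m^{mp}\le2dm^{2m}N$ of these aborts. Sum over the cells and use $k\ge1$. ∎

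### C.2 Cost and Correctness of Seeding

**Lemma 6 (Silent seeding).** *At most $CN^kw^{-d}$ boxes meet a $k$-dimensional face of a cell. If no box is pending, then every $z$ with $G(z)\ge\xi$ lies in an admissible box.*

*Proof.* There are at most $Cw^{-d}$ such faces, and each meets at most $CN^k$ boxes.

Let $z$ lie in the cell $U$, and let $\ell_j$ be the first-order Taylor polynomial of the true constraint $g_j$ at $z$. We first find a point $x$ on a $k$-dimensional face of $U$ with $\ell_j(x)\ge\ell_j(z)$ for all $j$.

Start at $z$. Suppose the current point lies in the relative interior of a face of dimension greater than $k$. That dimension is at least $m$. So the face has a non-zero direction along which $\ell_1,\dots,\ell_{m-1}$ are constant. Choose its sign so that $\ell_m$ does not decrease, and move to the boundary of the face. Each move lowers the dimension, so this process reaches the required $x$.

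By (P2), $G\ge\xi-\eta$ on the segment $[x,z]$. By (P1), $G\ge\xi-2\eta\ge\xi/2$ on every box meeting the segment. These boxes are therefore plausible, and every trial in them passes.

A box containing $x$ has been tried, since it would otherwise be pending. By Eq. 1, any box that intersects a box containing a pass is anchored. If it is also plausible, it too must have been tried. The boxes meeting the segment are connected under intersection. By induction they are all tried and anchored, including those containing $z$. ∎

**Lemma 7 (Covering by monochromatic hulls).** *Let the grid $\{1,\dots,R\}^n$ be coloured arbitrarily with $q$ colours. There is an adaptive procedure that queries at most $C_{n,q}\log^n(2R)$ points and ensures the following. Every point of $[1,R]^n$ is within sup-distance $1$ of the convex hull of the queried points of some single colour.*

*Proof.* Let $n=1$. Query both endpoints, and let $I_a$ be the hull of the queried points of colour $a$. The union of these intervals leaves at most $q-1$ gaps. In each step, query an integer midpoint of every gap longer than $1$. After $\lceil\log_2R\rceil$ steps, no such gap remains.

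The intervals $I_a+[-1,1]$ now cover $[1,R]$. A minimal subcover gives a *word* $(a_1,\dots,a_p)$ of distinct colours and breakpoints $1=\tau_0\le\dots\le\tau_p=R$ with
$$[\tau_{i-1},\tau_i]\subset I_{a_i}+[-1,1].$$

Let $n>1$. To query $y\in\{1,\dots,R\}^{n-1}$, run the one-dimensional procedure on the line above $y$, and regard the resulting word as the colour of $y$. The number of words depends only on $q$. So the procedure for dimension $n-1$ applies, and it gives the stated number of queries.

Take any $(y,\tau)\in[1,R]^n$. By induction, $y$ is within $1$ of a convex combination $\sum_l\alpha_ly^l$ of queried points with a common word $(a_1,\dots,a_p)$. Write $\tau_i^l$ for their breakpoints. The averaged breakpoints $\sum_l\alpha_l\tau^l_i$ run from $1$ to $R$. So for some $i$ we can write $\tau=\sum_l\alpha_l\tau^l$ with $\tau^l\in[\tau^l_{i-1},\tau^l_i]$.

Move each $\tau^l$ by at most $1$ into the interval of colour $a_i$ on its own line. The resulting convex combination lies in the hull of colour $a_i$ and is within $1$ of $(y,\tau)$. ∎

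**Lemma 8 (Named seeding).** *Named seeding makes at most $Cw^{-d}$ queries. If no box is pending, then every $z$ with $G(z)\ge\xi$ lies in an admissible box.*

*Proof.* Consider the end of round $R$, and let $X_a$ be the set of all trials of colour $a$ so far. Suppose a cell $U$ is unresolved. It was then treated in this round, and it contains a plausible box that is not anchored.

Apply Lemma 7 to the index of the subcube containing that box. Every point of a subcube is within $w/(2R)$ of its centre. So there is a colour $a$ such that the whole box is within $2w/R$ of $\operatorname{conv}(X_a\cap U)$.

We next find a function $u$ with $\|u\|_\kappa\le B$ and a point $y$ of the box such that
$$u\le0\ \text{ on }X_a,\qquad u(y)\ge5\eta.\tag{8}$$
If $a\ge1$, take $u=g'_a$, where $g'$ witnesses plausibility. If $a=0$, the failure of anchoring provides $g'\in\mathcal V$, $j$ and $y$ with $g'_j(y)<-5\eta$; take $u=-g'_j$.

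By (P2), the first-order Taylor polynomial of $u$ at $y$ is at most $\eta$ on $\operatorname{conv}(X_a\cap U)$. It therefore falls by at least $4\eta$ over a distance of at most $2w/R$, which means $\rho(u,y)\ge2R$.

By Eq. 5, no cell is unresolved after round $N$. If no box is pending, all rounds have ended, so every plausible box is anchored. A box containing a point with $G\ge\xi$ is plausible by (P1). This proves the second claim.

For the first claim, we show that at most $Cw^{-d}/R$ cells are unresolved after round $R$. As in Lemma 4, we may assume $2d\le R\le1/w$. Label each unresolved cell with its colour $a$ and with the direction $\mathbf e$ that Lemma 3 gives for $u$ and $y$.

By Lemma 3 and Eq. 8, no point of $X_a$ lies $t_0$ or more cells ahead of that cell in its row parallel to $\mathbf e$. But every unresolved cell of colour $a$ contains a point of $X_a$. So a row parallel to $\mathbf e$ contains at most $t_0$ cells labelled $(a,\mathbf e)$. Eq. 6 gives the asserted count.

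By Lemma 7, the total number of queries is at most
$$Cw^{-d}\Big(1+\sum_{R=1,2,4,\dots}\frac{\log^d(4R)}R\Big)\le Cw^{-d}.\qquad∎$$

### C.3 Proof of Theorem 1

**Abort Count.** Fix a stage. At an abort in a fallback box, some consistent $G'$ is at least $\xi_{\rm reach}/2$, while it is negative at all earlier aborts. By Eq. 1, these aborts are $(\xi_{\rm reach}/(2L))^{1/\nu_1}$-separated. So there are at most $C$ of them. We count the other aborts in three cases.

*The case $\nu<1$.* The same argument shows that aborts in plausible boxes are $(\xi/(2L))^{1/\nu}$-separated. There are at most $C\xi^{-d/\nu}$ of them, and all three exponents equal $d/\nu$.

*Measured reports.* Let $z_1,\dots,z_n$ be the aborts in plausible boxes. At $z_i$, choose a violated constraint $j$ and a plausibility witness $g'$. The function $g'_j-g_j$ has norm at most $2B$, vanishes at $z_1,\dots,z_{i-1}$, and is at least $\xi/2$ at $z_i$.

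Hence $\kappa(z_i,\cdot)$ is at distance at least $\xi/(4B)$ from the span of the earlier representers. The Gram determinant is the product of the squares of these distances. Lemma 1 and $n!\ge(n/3)^n$ give
$$\big(\xi/(4B)\big)^{2n}\le(Cn)^n(n!)^{-1-2\nu/d}\le\big(Cn^{-2\nu/d}\big)^n .$$
Thus $n\le C\xi^{-d/\nu}$.

*Named or silent reports with $\nu>1$.* A box ceases to be pending once it is tried. Under named reports, Lemmas 5 and 8 give at most $Cw^{-d}\le C\xi^{-d/\nu_2}$ aborts. Under silent reports, Lemmas 5 and 6 give at most
$$CN^kw^{-d}=C\delta^{-k}w^{-(d-k)}\le C\xi^{-k/\nu_1-(d-k)/\nu_2}.$$

Summing over the stages proves the bound on $A_T$.

**Episodes with Pending Boxes.** Call an episode *busy* if some box is pending when it starts. Fix such a box, at stage $h$. If $h=0$, the episode tries a pending box with certainty.

Suppose $h\ge1$. Each coordinate of $f_{h-1}$ is bounded by $B$, so the output density is at least $c'$ on $\mathcal S$. Unless the episode aborts earlier, $s_h$ therefore permits a trial in the box with probability at least $c'\delta^{d_s}$.

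So each busy episode aborts or tries a pending box with conditional probability at least $c'\delta^{d_s}$. At most $A_T+H\delta^{-D}\le C'\delta^{-D}$ episodes do either. The expected number of busy episodes is thus at most $C'\delta^{-D-d_s}$.

**Other Episodes.** Apply Eq. 4 with $\alpha=1/(THd_s)$ to every transition coordinate. The event that all these confidence bounds hold at the start of episode $t$ is determined by the past, and it has probability at least $1-1/T$.

Two Gaussians with covariance $\sigma^2I$ and means $\mu,\mu'$ have total variation distance at most $\|\mu-\mu'\|_2/\sigma$. Let $P_h$ be the true transition kernel. On the confidence event, the expectation in Eq. 3 is therefore within $b_{h,t}(z)$ of $(P_hV_{h+1,t})(z)$.

Suppose also that the episode is not busy. Then every input of margin at least $\xi$ lies in an admissible box. This follows from Lemmas 6 and 8, or directly from (P1) when anchoring is waived. By backward induction, $V_{h,t}$ dominates the optimal value of the problem restricted to such inputs. Assumption 2 then gives $V_{0,t}(s_0)\ge v^\star$.

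The episode is greedy, so at each trial $z_h$,
$$V_{h,t}(s_h)\le\mathbb 1\{z_h\text{ aborts}\}+\mathbb 1\{z_h\text{ passes}\}\big(2b_{h,t}(z_h)+(P_hV_{h+1,t})(z_h)\big).$$
Take conditional expectations, telescope over $h$, and sum over $t$. Each busy episode, and each episode outside the confidence event, contributes at most $1$. This yields
$$\mathbb E R_T\le1+C'\delta^{-D-d_s}+\mathbb E A_T+2\,\mathbb E\sum_{\text{passed trials}}b_{h,t}(z^t_h).\tag{9}$$

By Lemma 1,
$$\gamma_T\le\tfrac12\sum_{i\ge1}\log\big(1+CTi^{-1-2\nu/D}/\lambda\big)\le C(T/\lambda)^{D/(2\nu+D)}=C\lambda .$$
In particular, $\beta\le C'$.

At each stage, the terms $\log(1+(\sigma^f_{h,t})^2/\lambda)$ at the passed trials sum to at most $2\gamma_T$. Since $\sigma^f_{h,t}\le1\le\lambda$, the variances sum to at most $4\lambda\gamma_T$. By Cauchy–Schwarz, the last term in Eq. 9 is at most
$$C'\lambda\sqrt T=C'T^{(\nu+2D)/(2\nu+2D)}.$$
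Substituting $\delta\asymp\xi^{1/\nu_1}$ completes the proof. ∎

### C.4 Proof of Theorem 2

**The Base Problem.** Let $W=\mathcal S\times[0.4,0.9]^{d_a}$. Fix the following smooth functions with values in $[0,1]$.

- $\omega(z)$ has compact support and equals $1$ on $\mathcal S\times\mathcal A$.
- $\chi_0(a)$ equals $1$ on $[0.4,0.9]^{d_a}$ and vanishes at $a=0$.
- $\chi(a)$ is supported in $[0.4,0.9]^{d_a}$ and equals $1$ on $[0.5,0.8]^{d_a}$.
- $\psi(y)$ is supported in $\{|y|<1\}$ and equals $1$ on $\{|y|\le1/2\}$.

Let $c_0\in(0,1)$ be a small constant, and write $s^{(1)}$ for the first state coordinate. In the base problem, every constraint at every stage equals
$$g^0=\omega\big((1-\chi_0)\xi_{\rm reach}-\chi_0\xi\big).$$
The transitions are $f_h=(c_0s^{(1)}\omega,0,\dots,0)$, and the objective is $\mathcal J(s)=s^{(1)}$.

All norms are at most $B/2$ when $c_0$ and $\xi_{\rm reach}/B$ are small. Actions do not affect the transitions. So always playing $a=0$ is optimal, and this policy has margin $\xi_{\rm reach}$. The base problem therefore lies in $\mathcal P(\xi)$. Every trial in $W$ aborts.

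**Hidden Islands.** Fix a stage $h$ and a centre $x\in\mathcal Z_h$ whose free coordinates lie in $[0.6,0.7]$. Write $y=z-x$. For measured reports, or for $\nu<2$, define
$$\phi(y)=3\xi\,\psi(y/r),\qquad r=C_1\xi^{1/\nu},$$
where $C_1$ is a large constant. Otherwise define
$$\phi(y)=3\xi-c_0\|y\|_2^2,\qquad r=\sqrt{3\xi/c_0}.$$
In both cases $\phi\le\phi(0)=3\xi$, and $\phi\le0$ when $|y|\ge r$. For small $\xi$ we have $r<0.1$.

Put $k=\min\{m_h-1,d_h\}$ if reports are silent and $\nu>1$. Put $k=0$ otherwise. Let $y_1,\dots,y_k$ be $k$ of the free coordinates. Replace the constraints of stage $h$ by
$$g_j=g^0+\omega\chi\,(\phi+c_0y_j)\quad(j\le k),\qquad g_j=g^0+\omega\chi\Big(\phi-c_0\sum_{l\le k}y_l\Big)\quad(j>k).$$
By Appendix B, their norms are at most $B$ for small $c_0$, large $C_1$ and small $\xi$. They agree with $g^0$ outside $W$, and $G_h(x)=2\xi$.

On $W$, the average of $g_1,\dots,g_{k+1}$ is $-\xi+\chi\phi$. A pass in $W$ therefore requires $|y|<r$, and $\chi=1$ there. It then also requires $c_0y_j\ge-2\xi$ for $j\le k$, and $c_0\sum_{l\le k}y_l\le2\xi$. Hence all passes in $W$ lie in
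$$I_x=\{z\in\mathcal Z_h:\ |y|\le r,\ \ |y_j|\le2k\xi/c_0\text{ for }j\le k\}\subset W .$$
We can choose $n_h\ge c\,\xi^{-k}r^{-(d_h-k)}\ge c\,\xi^{-e_h}$ centres for which these sets are disjoint.

**Making an Island Valuable.** By Eq. 1, $G_h\ge\xi$ within distance $\varrho=(\xi/L)^{1/\nu_1}$ of $x$. Add
$$\zeta(z)=c_0\varrho^{\nu}\psi(y/\varrho)$$
to the first coordinate of $f_h$. Its norm stays at most $B$ for small $c_0$. Call the resulting problem $(h,x)$.

Let $\pi_x$ play $a=0$, except that at stage $h$ it maximises $\zeta(s,\cdot)$ whenever this maximum is positive. This policy has margin at least $\xi$. Earlier actions do not affect $s_h$, and for fixed noise the terminal reward is non-decreasing in the value of $\zeta$ obtained. So $\pi_x$ is optimal for every realisation of the noise. Problem $(h,x)$ therefore lies in $\mathcal P(\xi)$.

Let $\Delta_t\in[0,1]$ be the reward of $\pi_x$ minus that of always playing $a=0$, both under the noise of episode $t$. These variables are independent and identically distributed.

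With probability at least $c'\varrho^{d_s}$, the state $s_h$ is within $\varrho/2$ of the state part of $x$. Given this, consider the first coordinates of the unperturbed outputs from stage $h$ onwards. With probability at least $c'$, they all lie in $[1/4,1/2]$. In that case the projection affects this coordinate in neither trajectory, and $\Delta_t\ge c_0^H\varrho^\nu$. Hence
$$\mathbb E\Delta_t\ge c'\xi^{(\nu+d_s)/\nu_1}.\tag{10}$$

**Indistinguishability.** Under named reports all constraints of a stage coincide, so we may let the report always be $1$. Then, for each report type, the base problem and problem $(h,x)$ give the same observations at every trial except a stage-$h$ trial in $I_x$. Indeed, outside $W$ all their functions agree. On $W\setminus I_x$ both problems abort, and in the measured case their constraint values agree as well.

Suppose a learner has $\mathbb E A_T<\frac12\sum_hn_h$ on the base problem. There, every trial in an island aborts, and the islands of each stage are disjoint. So for some $(h,x)$, the event $\mathcal E$ that no stage-$h$ trial lies in $I_x$ has probability greater than $1/2$.

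Run the learner on both problems with the same noise and the same internal randomness. The two runs coincide on $\mathcal E$. On problem $(h,x)$, the learner never earns more than $\pi_x$ in any episode. On $\mathcal E$, it earns at least $\Delta_t$ less in episode $t$. Therefore
$$\mathbb E R_T\ \ge\ \mathbb E\Big[\mathbb 1_{\mathcal E}\sum_t\Delta_t\Big]\ \ge\ \frac T2\,\mathbb E\Delta_1-\mathbb E\Big|\sum_t(\Delta_t-\mathbb E\Delta_t)\Big|\ \ge\ \frac T2\,\mathbb E\Delta_1-\sqrt T .$$
Eq. 10 gives the stated regret bound, which is linear in $T$ for fixed $\xi$. Thus $A^\star(\xi)\ge c\sum_h\xi^{-e_h}$, and Theorem 1 gives the matching upper bound. ∎
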